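\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\br}{\mathbf{BR}}
\newcommand{\ff}{\mathbf{f}}
\newcommand{\FF}{\mathbf{F}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\dvg}{\operatorname{div}}
\newcommand{\pair}[2]{\langle\!\langle #1,#2\rangle\!\rangle}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{ass}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\title[Complexity of non-convex potential mean field games]{The mesh-independent complexity of non-convex second-order potential mean field games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

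\begin{abstract}
We study the number of best responses needed to solve a discretized second-order mean field game whose potential is not convex. All our bounds are uniform in the mesh. The Generalized Frank-Wolfe algorithm finds an $\eps$-equilibrium with $O(1/\eps)$ best responses, even for local couplings. We prove that the exponent $1$ is optimal: for every $\delta>0$, no deterministic or randomized method achieves $O(\eps^{-1+\delta})$ once the Lipschitz constant $L$ of the coupling is large enough. For each fixed $L$, however, a suitable initialization brings the exponent below $1$, and the global minimum of the potential problem can be approximated with polynomially many best responses. The degree of this polynomial must grow with $L$. The main lower bound rests on a family of smooth functions, in a fixed dimension, for which finding a $\delta$-stationary point takes nearly $\delta^{-2}$ queries.
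\end{abstract}

\maketitle

\section{Introduction}

\subsection{Context and main contributions}

Mean field games (MFGs) \cite{HMC,LL07} model equilibria in large populations of small agents. We are interested in the cost of solving, on $[0,1]\times\mathbb{T}^d$ and with $\sigma>0$, the system
\begin{equation}\label{eq:mfg}\tag{MFG}
\begin{cases}
-\partial_t u-\sigma\Delta u+H(t,x,\nabla u)=f(t,x,m(t)),\\
\partial_t m-\sigma\Delta m-\dvg\big(mH_p(t,x,\nabla u)\big)=0,\\
m(0)=m_0,\qquad u(1,x)=g(x,m(1)).
\end{cases}
\end{equation}
When the couplings $f$ and $g$ derive from potentials, the equilibria are the stationary points of an optimal control problem for the Fokker-Planck equation. The Generalized Frank-Wolfe (GFW) algorithm \cite{BLM} then applies. Each of its iterations computes one best response, by solving one backward and one forward equation.

The convex case is well understood. Lavigne and Pfeiffer \cite{LaP} proved linear convergence for the continuous model, using ideas from \cite{KW}. Liu and Pfeiffer \cite{LiP} combined the algorithm with the theta-scheme of \cite{BLP}. They obtained sublinear and linear rates which are \emph{mesh-independent} \cite{ABPR}: the constants do not deteriorate as the grid is refined. Local couplings and fully discrete versions of the method are studied in \cite{NS1,NS2}.

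Convexity fails as soon as agents are attracted to each other, and much less is known in that case. The cluster points of fictitious play are equilibria \cite{CH}, and the general theory of the Frank-Wolfe algorithm gives a gap $\eps$ after $O(\eps^{-2})$ iterations \cite{Lac}. Without a potential, finite-state MFGs can be PPAD-complete \cite{YGH}. In the conclusion of \cite{LiP}, Liu and Pfeiffer raise the problem of mesh-independence for non-convex potentials, and they point out that the algorithm then no longer guarantees a global solution.

We address this problem by bounding the complexity from both sides. We call $\eps$-equilibrium a state of the population in which the agents gain at most $\eps$ on average by deviating. Consider the potential games with $L$-Lipschitz couplings, discretized with the theta-scheme. Let $N_{\rm eq}(\eps)$ be the smallest number of evaluations of the coupling with which an algorithm can find an $\eps$-equilibrium of every such game. Let $N_{\rm opt}(\eps)$ be the corresponding number for a global $\eps$-minimizer. We prove that for large $L$,
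\begin{equation}\label{eq:summary}
\eps^{-1+CL^{-d/2}}\le N_{\rm eq}(\eps)\le \eps^{-1+cL^{-d-2}},
\qquad
\eps^{-cL^{d}}\le N_{\rm opt}(\eps)\le \eps^{-CL^{d+2}}.
\end{equation}
These bounds hold whenever $\eps$ and the mesh size are below two thresholds, each independent of the other parameter. The upper bounds are attained by deterministic algorithms which compute one best response per evaluation. The lower bounds hold for all randomized algorithms. The results can be read as follows.
\begin{enumerate}
\item The GFW algorithm needs $O(L^2/\eps)$ iterations on every mesh (Theorem \ref{thm:gfw}). No method has a smaller exponent that is valid for all $L$ (Theorem \ref{thm:lower}, our main result).
\item For each fixed $L$, the exponent $1$ can nevertheless be beaten (Theorem \ref{thm:global}).
\item The non-convex control problem can be solved \emph{globally} at a polynomial and mesh-independent cost (Theorem \ref{thm:global}).
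\end{enumerate}

The last two points hold because diffusion leaves only finitely many unstable directions, whatever the mesh. We exploit this through a finite-dimensional reduction in the spirit of \cite{AZ,FP}, together with Vavasis's idea of running a grid search before a descent \cite{Vav}.

The same fact is the obstacle to a lower bound. The functions of Carmon, Duchi, Hinder and Sidford \cite{CDHS} require $\delta^{-2}$ queries for a $\delta$-stationary point, but their dimension grows polynomially in $1/\delta$. They cannot be placed in a game with fixed $L$. In dimension two the exponent is only $1/2$ \cite{BM,HZ,Vav}, and we do not know of an earlier lower bound in fixed dimension whose exponent approaches $2$. We prove one in Proposition \ref{prop:finite}. Hidden valleys, as in \cite{BM,Vav}, and information revealed one item at a time, as in \cite{CDHS}, are known ingredients. What we add is a way of nesting them at several scales, so that the same few variables are reused throughout.

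Section \ref{sec:model} presents the discrete games and three estimates for the scheme. The upper bounds are proved in Section \ref{sec:upper} and the lower bounds in Section \ref{sec:lower}.

\subsection{Notation}

The time step is $\Delta t=1/T$, and $S$ is the uniform grid of step $h$ on $\mathbb{T}^d$. We write $\nabla_h$ and $\dvg_h$ for the centered differences, and $\Delta_h$ for the $(2d+1)$-point Laplacian. For grid functions, we set $\langle \phi,\mu\rangle=h^d\sum_{x\in S}\phi(x)\cdot\mu(x)$ and
\[
\|\mu\|_2^2=\langle\mu,\mu\rangle,\qquad
\|\mu\|_{-1}^2=\langle\mu,(\Id-\Delta_h)^{-1}\mu\rangle,\qquad
\mathcal{P}=\{\mu\ge0 \mid \langle\mu,1\rangle=1\}.
\]
A \emph{flow} is an element of $\mathcal{P}^{T+1}$. For functions on $\{0,\dots,T\}\times S$, we set
\begin{gather*}
\pair{\phi}{\mu}=\Delta t\sum_{t<T}\langle\phi(t),\mu(t)\rangle+\langle\phi(T),\mu(T)\rangle,\qquad \|\mu\|^2=\pair{\mu}{\mu},\\
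\|\mu\|_*^2=\Delta t\sum_{t<T}\|\mu(t)\|_2^2+\|\mu(T)\|_{-1}^2\le\|\mu\|^2 .
\end{gather*}
For vector fields $w$, which are defined for $t<T$, we set $\|w\|^2=\Delta t\sum_{t<T}\|w(t)\|_2^2$. The Euclidean norm is denoted by $|\cdot|$.

\section{Non-convex discrete mean field games}\label{sec:model}

\subsection{Problem formulation}

We fix $d\ge1$, $\sigma>0$, $\theta\in(1/2,1)$, $M>0$, $\alpha\in(0,1]$ and $M_0\ge1$. The positive constants $c$, $C$, $c_0$, $C_0$ depend on these six numbers only. Any other dependence is shown by a subscript, as in $C_L$. No constant depends on the mesh, which is always subject to the condition used in \cite{BLP,LiP}:
\begin{equation}\label{eq:cfl}\tag{CFL}
\Delta t\le\frac{h^2}{2d(1-\theta)\sigma},\qquad h\le\frac{2(1-\theta)\sigma}{M}.
\end{equation}
A game consists of a running cost $\ell$, an initial density $m_0$, and couplings $f(t,\cdot),g\colon\mathcal{P}\to\R^S$. Let $L\ge1$.

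\begin{ass}\label{ass:lip}
\begin{enumerate}
\item \emph{Running cost.} Each function $\ell(t,x,\cdot)$ is proper, lower semi-continuous, $\alpha$-strongly convex, and infinite outside the ball $\{|v|\le M\}$.
\item \emph{Initial density.} We have $m_0\in\mathcal{P}$ and $\|m_0\|_\infty\le M_0$.
\item \emph{Couplings.} For all $t<T$ and all $\mu,\mu'\in\mathcal{P}$,
\[
\|f(t,\mu)-f(t,\mu')\|_2\le L\|\mu-\mu'\|_2,\qquad \|g(\mu)-g(\mu')\|_2\le L\|\mu-\mu'\|_{-1}.
\]
\end{enumerate}
\end{ass}

\begin{ass}\label{ass:pot}
There are functions $F(t,\cdot),G\colon\mathcal{P}\to\R$ whose derivatives at $\mu$ in the direction $\mu'-\mu$ are $\langle f(t,\mu),\mu'-\mu\rangle$ and $\langle g(\mu),\mu'-\mu\rangle$, for all $\mu,\mu'\in\mathcal{P}$.
\end{ass}

No monotonicity is required. The discretized games of \cite{LiP}, in which $g$ does not depend on $\mu$, satisfy both assumptions once masses are rewritten as densities. So do local couplings $f(t,\mu)(x)=\hat f(t,x,\mu(x))$ with $\hat f(t,x,\cdot)$ $L$-Lipschitz. Assumption \ref{ass:lip} is in force throughout.

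Let $E=\Id+(1-\theta)\sigma\Delta t\,\Delta_h$, $K=(\Id-\theta\sigma\Delta t\,\Delta_h)^{-1}$ and $A=KE$. These operators are symmetric, Markov, and commute with translations. The theta-scheme for the Fokker-Planck equation is
\begin{equation}\label{eq:fp}
m(t+1)=Am(t)-\Delta t\,K\dvg_h w(t),\qquad m(0)=m_0 .
\end{equation}
Let $\mathcal{A}$ be the set of solutions $(m,w)$ of \eqref{eq:fp} such that $w=mv$ for some control $v$ with finite running cost. By \eqref{eq:cfl}, the operator $E+\Delta t\,v\cdot\nabla_h$ is Markov when $|v|\le M$, so that $m$ is a flow. We set
\[
\mathcal{L}(m,w)=\Delta t\sum_{t<T}\big\langle \ell(t,\cdot,v(t,\cdot)),m(t)\big\rangle .
\]
The perspective of a convex function is convex, hence $\mathcal{A}$ and $\mathcal{L}$ are convex.

Given a cost $\phi$ on $\{0,\dots,T\}\times S$, define $u(T)=\phi(T)$ and
\begin{equation}\label{eq:hjb}
u(t)=Au(t+1)+\Delta t\Big(\phi(t)+\min_{v}\big\{\ell(t,\cdot,v)+v\cdot\nabla_hKu(t+1)\big\}\Big).
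\end{equation}
The \emph{best response} $\br(\phi)=(\bar m,\bar w)\in\mathcal{A}$ is generated by the minimizer $\bar v$ in \eqref{eq:hjb}. We define
\[
\Gamma_\phi(m,w)=\mathcal{L}(m,w)+\pair{\phi}{m}-\mathcal{L}(\bar m,\bar w)-\pair{\phi}{\bar m}.
\]
For a flow $m$, let $\ff(m)$ be the cost equal to $f(t,m(t))$ for $t<T$ and to $g(m(T))$ for $t=T$. Then $\|\ff(m)-\ff(m')\|\le L\|m-m'\|_*$. The \emph{exploitability} of $(m,w)\in\mathcal{A}$ is
\[
\gamma(m,w)=\Gamma_{\ff(m)}(m,w).
\]
This is the quantity monitored in the numerical tests of \cite{LiP}. The pair $(m,w)$ is an \emph{$\eps$-equilibrium} if $\gamma(m,w)\le\eps$, and an \emph{equilibrium} if $(m,w)=\br(\ff(m))$.

Under Assumption \ref{ass:pot}, let $\FF(m)=\Delta t\sum_{t<T}F(t,m(t))+G(m(T))$. The potential problem is
\[
J^*=\min_{(m,w)\in\mathcal{A}}J(m,w),\qquad J(m,w)=\mathcal{L}(m,w)+\FF(m).
\]
The minimum is attained, by lower semi-continuity and boundedness of the controls. An \emph{$\eps$-minimizer} is a pair in $\mathcal{A}$ with $J\le J^*+\eps$. For any two flows,
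\begin{equation}\label{eq:taylor}
\big|\FF(m')-\FF(m)-\pair{\ff(m)}{m'-m}\big|\le\frac L2\|m'-m\|^2 .
\end{equation}

\subsection{Estimates for the theta-scheme}

Let $\mathcal{S}w$ be the solution of \eqref{eq:fp} with zero initial condition:
\[
\mathcal{S}w(t)=-\Delta t\sum_{s<t}A^{t-1-s}K\dvg_hw(s).
\]

\begin{lem}[Smoothing]\label{lm:heat}
For every vector field $w$ and every $t\le T$,
\begin{align}
\|\mathcal{S}w(t)\|_\infty&\le C\Delta t\sum_{s<t}\big((t-s)\Delta t\big)^{-1/2}\|w(s)\|_\infty,\label{eq:Sinf}\\
\|\mathcal{S}w(t)\|_2^2&\le C\Delta t\sum_{s<t}\|w(s)\|_2^2.\label{eq:S2}
\end{align}
Moreover, for every integer $\nu\ge1$, there is a projector $\Pi$, orthogonal for $\|\cdot\|_*$ and of rank at most $C\nu^{d+2}$, such that for all $w$,
\begin{equation}\label{eq:Scomp}
\|(\Id-\Pi)\mathcal{S}w\|_*\le\frac{C}{\nu}\|w\|.
\end{equation}
\end{lem}

\begin{proof}
\textbf{Step 1.} We use a discrete form of the semigroup interpolation argument of \cite{BGL}. Let $\beta=2(1-\theta)\sigma\Delta t$. The kernel $E$ puts the weight $\beta/(2h^2)$ on each neighbor. Since $(a-z)^2+(a'-z)^2\ge(a-a')^2/2$, every grid function $\psi$ satisfies $E(\psi^2)-(E\psi)^2\ge\beta|\nabla_h\psi|^2$. Jensen's inequality for $K$ gives
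\[
A(\psi^2)-(A\psi)^2\ge\beta|\nabla_hK\psi|^2 .
\]
Replace $\psi$ by $A^{k-1-j}\psi$, apply $A^j$, use Jensen's inequality on the right, and sum over $0\le j<k$. The left side telescopes, and we find $k\beta|\nabla_hKA^{k-1}\psi|^2\le\|\psi\|_\infty^2$. Applying this to each component of $w(s)$ yields \eqref{eq:Sinf}.

\textbf{Step 2.} Index the Fourier modes by $\xi\in\mathbb{Z}^d$ with $|\xi_i|\le1/(2h)$. The symbol $\lambda_\xi$ of $-\Delta_h$ lies in $[16|\xi|^2,4\pi^2|\xi|^2]$, and the symbol of $\dvg_h$ has norm at most $\sqrt{\lambda_\xi}$. The symbols of $K$ and $A$ satisfy $0<K_\xi\le1$ and
\[
1-A_\xi=K_\xi\sigma\Delta t\lambda_\xi,\qquad 1+A_\xi=K_\xi\big(2+(2\theta-1)\sigma\Delta t\lambda_\xi\big).
\]
Thus $\Delta t\sum_{j\ge0}K_\xi|A_\xi|^j\le C/\lambda_\xi$ for $\xi\ne0$. Let $\mu=\mathcal{S}w$. Its zero mode vanishes, and by the Cauchy-Schwarz inequality,
\[
|\hat\mu_\xi(t)|^2\le C\Delta t\sum_{s<t}K_\xi|A_\xi|^{t-1-s}|\hat w_\xi(s)|^2 .
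\]
This gives \eqref{eq:S2}. Summing over $t$, it also gives $\sum_t|\hat\mu_\xi(t)|^2\le C\lambda_\xi^{-1}\sum_t|\hat w_\xi(t)|^2$.

\textbf{Step 3.} By Step 2, the modes $|\xi|>\nu$ contribute at most $C\nu^{-2}\|w\|^2$ to $\|\mu\|_*^2$. For $|\xi|\le\nu$, the difference quotient of $\hat\mu_\xi$ in time is bounded by $\sigma\lambda_\xi|\hat\mu_\xi|+\sqrt{\lambda_\xi}|\hat w_\xi|$. Its $\ell^2$-norm in time is therefore at most $C\nu$ times that of $\hat w_\xi$. Group the times $t<T$ according to the value of $\lfloor\nu^2t\Delta t\rfloor$. Let $\Pi$ discard the modes $|\xi|>\nu$ and average the other modes over each group, the time $T$ forming a group by itself. Each group spans a duration less than $\nu^{-2}$, so the discrete Poincar\'e inequality gives \eqref{eq:Scomp}.
\end{proof}

\begin{lem}[Stability of the best response]\label{lm:growth}
There is $C_0\ge1$ with the following properties. Every $(m,w)\in\mathcal{A}$ satisfies $m\le C_0$. For every cost $\phi$, with $(\bar m,\bar w)=\br(\phi)$,
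\begin{equation}\label{eq:growth}
\|m-\bar m\|^2+\|w-\bar w\|^2\le C_0\,\Gamma_\phi(m,w).
\end{equation}
For any two costs $\phi$ and $\phi'$,
\begin{equation}\label{eq:brlip}
\Gamma_\phi(\br(\phi'))\le C_0\|\phi-\phi'\|^2 .
\end{equation}
\end{lem}

\begin{proof}
We have $m(t)=A^tm_0+\mathcal{S}w(t)$ and $|w|\le Mm$. Let $Z=\max_te^{-\beta t\Delta t}\|m(t)\|_\infty$, with $\beta>0$. By \eqref{eq:Sinf}, $Z\le M_0+CM\sqrt{\pi/\beta}\,Z$. Taking $\beta$ large gives the bound on $m$.

Next, pair \eqref{eq:hjb} with $m(t)$, use \eqref{eq:fp}, and sum over $t$. With $p=\nabla_hKu(t+1)$, we obtain
\[
\Gamma_\phi(m,w)=\Delta t\sum_{t<T}\big\langle\ell(v)+v\cdot p-\ell(\bar v)-\bar v\cdot p,\,m(t)\big\rangle
\ge\frac\alpha2\Delta t\sum_{t<T}\big\langle|v-\bar v|^2,m(t)\big\rangle\ge c\|w-m\bar v\|^2 .
\]
Since $m-\bar m=\mathcal{S}(w-\bar w)$ and $w-\bar w=(w-m\bar v)+(m-\bar m)\bar v$, inequality \eqref{eq:growth} follows from \eqref{eq:S2} and Gronwall's lemma.

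Finally, let $(m',w')=\br(\phi')$. Both terms on the left below are non-negative, and
\[
\Gamma_\phi(m',w')+\Gamma_{\phi'}(\bar m,\bar w)=\pair{\phi-\phi'}{m'-\bar m}\le\|\phi-\phi'\|\sqrt{C_0\Gamma_\phi(m',w')}.
\]
This proves \eqref{eq:brlip}.
\end{proof}

In particular, $\br$ is Lipschitz continuous, and an equilibrium exists by Brouwer's theorem. By \eqref{eq:growth}, the equilibria are exactly the pairs with zero exploitability.

\section{Mesh-independent upper bounds}\label{sec:upper}

\subsection{Algorithms and convergence results}

The first algorithm is the one of \cite{LiP}, with the stepsize rule written in our norms.

\medskip
\begin{algorithm}[H]
Input: $(m^1,w^1)\in\mathcal{A}$\;
\For{$k=1,2,\dots$}{
Compute $(\bar m^k,\bar w^k)=\br(\ff(m^k))$ and $\gamma_k=\gamma(m^k,w^k)$\;
Set $\lambda_k=\min\{1,\gamma_k/(L\|m^k-\bar m^k\|^2)\}$, with $\lambda_k=1$ if $m^k=\bar m^k$\;
Set $(m^{k+1},w^{k+1})=(1-\lambda_k)(m^k,w^k)+\lambda_k(\bar m^k,\bar w^k)$\;}
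\caption{Generalized Frank-Wolfe algorithm}\label{alg:gfw}
\end{algorithm}
\medskip

\begin{thm}[Rate of the GFW algorithm]\label{thm:gfw}
Under Assumptions \ref{ass:lip} and \ref{ass:pot},
\begin{equation}\label{eq:sum}
\sum_{k\ge1}\gamma_k\le2C_0L\big(J(m^1,w^1)-J^*\big).
\end{equation}
If $(m^1,w^1)=\br(\ff(m^0))$, where $m^0$ is the flow constantly equal to $m_0$, then $\min_{j\le k}\gamma_j\le CL^2/k$ for all $k\ge1$.
\end{thm}

The second algorithm uses arguments that may not be flows. We extend $\ff$ to them by composing it with the projection onto the set of flows, for the norm $\|\cdot\|_*$. This does not change its Lipschitz constant. Let $\mathcal{T}(\mu)$ be the first component of $\br(\ff(\mu))$. By Lemma \ref{lm:growth}, $\mathcal{T}(\mu)-\mathcal{T}(\mu')=\mathcal{S}w$ for some $w$ with $\|w\|\le C_0L\|\mu-\mu'\|_*$. Lemma \ref{lm:heat}, applied with $\nu=\lceil CL\rceil$, therefore provides a mesh-independent integer $n\le CL^{d+2}$ and a projector $\Pi$ of rank at most $n$ such that
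\begin{equation}\label{eq:contract}
\big\|(\Id-\Pi)(\mathcal{T}(\mu)-\mathcal{T}(\mu'))\big\|_*\le\tfrac12\|\mu-\mu'\|_* .
\end{equation}

\medskip
\begin{algorithm}[H]
Input: $\delta\in(0,1)$ and a $\delta$-net of $\{\zeta\in\operatorname{range}\Pi\mid\|\zeta\|_*\le2C_0\}$ with at most $(1+4C_0/\delta)^n$ points\;
\For{each point $\zeta$ of the net}{
Start from $\mu=\zeta$ and repeat $\lceil\log_2(1/\delta)\rceil$ times the update $\mu\leftarrow\zeta+(\Id-\Pi)\mathcal{T}(\mu)$\;
Record the candidate $\br(\ff(\mu))$\;}
\caption{Search over the low modes}\label{alg:net}
\end{algorithm}
\medskip

\begin{thm}[Global solutions and improved rate]\label{thm:global}
Let Assumption \ref{ass:lip} hold and let $\eps\in(0,1/2)$.
\begin{enumerate}
\item An $\eps$-equilibrium can be computed with $C_L\,\eps^{-n/2}\log(1/\eps)$ best responses.
\item Under Assumption \ref{ass:pot}, the same bound holds for an $\eps$-minimizer.
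\item Under Assumption \ref{ass:pot}, an $\eps$-equilibrium can be computed with $C_L\,\eps^{-n/(n+2)}\log(1/\eps)$ best responses.
\end{enumerate}
\end{thm}

\subsection{Convergence analysis}

\begin{proof}[Proof of Theorem \ref{thm:gfw}]
Given \eqref{eq:growth}, the argument is a familiar one for conditional gradient methods with a strongly convex term; compare \cite{Gha,KW,LiP}. By \eqref{eq:growth}, $\lambda_k\ge1/(C_0L)$. The convexity of $\mathcal{L}$ and \eqref{eq:taylor} give
\begin{equation}\label{eq:descent}
J(m^{k+1},w^{k+1})-J(m^k,w^k)\le-\lambda_k\gamma_k+\frac{L\lambda_k^2}2\|m^k-\bar m^k\|^2\le-\frac{\lambda_k\gamma_k}{2}\le-\frac{\gamma_k}{2C_0L}.
\end{equation}
Summing over $k$ yields \eqref{eq:sum}. Let $(m^*,w^*)$ minimize $J$. The pair $\br(\ff(m^0))$ minimizes $\mathcal{L}(m,w)+\pair{\ff(m^0)}{m}$. For this initialization, \eqref{eq:taylor} thus gives
\[
J(m^1,w^1)-J^*\le\frac L2\big(\|m^1-m^0\|^2+\|m^*-m^0\|^2\big)\le CL. \qedhere
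\]
\end{proof}

\begin{rem}
By \eqref{eq:descent}, every minimizer of $J$ is an equilibrium. If $\FF$ is convex, then $J(m^k,w^k)-J^*\le\gamma_k$, and \eqref{eq:descent} gives a mesh-independent linear rate. This extends the linear rate of \cite{LiP} to local couplings, and removes its separability and semi-concavity assumptions.
\end{rem}

\begin{proof}[Proof of Theorem \ref{thm:global}]
Let $(\bar m,\bar w)$ be any equilibrium. Since $\|\Pi\bar m\|_*\le2C_0$, some point $\zeta$ of the net satisfies $\|\zeta-\Pi\bar m\|_*\le\delta$. We have $\bar m=\Pi\bar m+(\Id-\Pi)\mathcal{T}(\bar m)$. By \eqref{eq:contract}, each update replaces the error $e=\|\mu-\bar m\|_*$ by at most $\delta+e/2$. The final iterate therefore satisfies $\|\mu-\bar m\|_*\le C\delta$.

Let $(m,w)$ be the corresponding candidate. By \eqref{eq:brlip} and \eqref{eq:growth}, we have $\Gamma_{\ff(\bar m)}(m,w)\le C_L\delta^2$ and $\|m-\bar m\|\le C_L\delta$. Using \eqref{eq:brlip} again,
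\[
\gamma(m,w)\le C_0\|\ff(m)-\ff(\mu)\|^2\le C_L\delta^2 .
\]
Under Assumption \ref{ass:pot}, inequality \eqref{eq:taylor} also gives
\[
J(m,w)-J(\bar m,\bar w)\le\Gamma_{\ff(\bar m)}(m,w)+\frac L2\|m-\bar m\|^2\le C_L\delta^2 .
\]
This applies in particular when $(\bar m,\bar w)$ minimizes $J$.

Running Algorithm \ref{alg:net} and evaluating $\gamma$ or $J$ at each candidate takes $C_L\delta^{-n}\log(2/\delta)$ best responses. For (1) and (2), take $\delta=c_L\sqrt\eps$ and return the candidate with the smallest value of $\gamma$, respectively of $J$. For (3), take $\delta=\eps^{1/(n+2)}$ and start Algorithm \ref{alg:gfw} at the candidate with the smallest value of $J$. By \eqref{eq:sum}, it meets an $\eps$-equilibrium within $1+C_L\delta^2/\eps$ iterations.
\end{proof}

\section{Mesh-independent lower bounds}\label{sec:lower}

\subsection{Query model and main results}

An algorithm knows the mesh, the constants, $\ell$ and $m_0$. A \emph{query} is a flow $m$, and the answer is $(\FF(m),\ff(m))$. Queries may be adaptive and randomized. All other computations are free, including that of the best response to any known cost. Let $N_{\rm eq}(\eps)$ be the least integer $k$ such that some algorithm, on every game satisfying Assumptions \ref{ass:lip} and \ref{ass:pot}, makes at most $k$ queries and returns an $\eps$-equilibrium with probability at least $1/2$. Define $N_{\rm opt}(\eps)$ in the same way for $\eps$-minimizers. Theorem \ref{thm:global} gives the upper bounds in \eqref{eq:summary}.

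\begin{thm}[Lower bounds]\label{thm:lower}
For every $L\ge C$, there exist $h_L>0$ and $\eps_L>0$ such that, for all meshes with $h\le h_L$ and all $\eps\le\eps_L$,
\[
N_{\rm eq}(\eps)\ge\eps^{-1+CL^{-d/2}}\qquad\text{and}\qquad N_{\rm opt}(\eps)\ge\eps^{-cL^d}.
\]
This remains true for the games with $\ell=|v|^2/2$ on $\{|v|\le M\}$, $m_0\equiv1$, $f=0$, and a concave terminal potential depending on at most $CL^d$ Fourier coefficients.
\end{thm}

The proof relies on a finite-dimensional statement. Let $X\subset\R^n$ be a box and let $\Theta\in C^1(X)$. A point $q\in X$ is \emph{$\delta$-stationary} if
\[
\nabla\Theta(q)\cdot(q'-q)\ge-\delta|q'-q|\qquad\text{for all }q'\in X.
\]
A \emph{local query} at $q\in X$ returns the restriction of $\Theta$ to $\{q'\in X\mid|q'-q|\le\delta\}$.

\begin{prop}[Stationary points in fixed dimension]\label{prop:finite}
Let $D\ge1$ be an integer and let $n=D(2D+3)$. For every sufficiently small $\delta>0$, there exist a box $X$ in the unit ball of $\R^n$ and a random function $\Theta\colon X\to\R$, with $1$-Lipschitz gradient, such that the following holds. Any algorithm making at most $\frac12\delta^{-2D/(D+48)}$ local queries returns a $\delta$-stationary point with probability at most $1/4$.
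\end{prop}

Proposition \ref{prop:finite} is proved in Subsection \ref{sub:finite}, and Theorem \ref{thm:lower} in Subsection \ref{sub:embed}.

\subsection{Proof of the finite-dimensional lower bound}\label{sub:finite}

The notation of this subsection is independent of that of the games. Let $b=\lfloor\delta^{-2/(D+48)}\rfloor$, which we take as large as needed in terms of $D$. We set
\[
r=b^3,\qquad R=4b^4,\qquad\kappa=b^{-5},\qquad\Lambda=\sqrt{20b}.
\]
We first build a valley with $b+1$ stages. Entering a stage requires placing a register near a random point, called a key. We then nest $D$ such valleys, so that the next key of a valley is disclosed only at the end of a smaller one. Each nesting multiplies the number of keys by $b$, while it divides the slopes only by $\Lambda$.

\subsubsection*{One valley}
Let $Y=[-2R,2R]^{2D+3}$. A point $y=(y_c,y_0,y_1)\in Y$ consists of a clock $y_c\in\R$ and two registers $y_0,y_1\in\R^{D+1}$. We write $s=y_c/r$, so that $|s|\le8b$. The keys $a_1,\dots,a_b$ are points of the ball of radius $r$ in $\R^{D+1}$. Let $\omega(\cdot)=\sqrt{1+|\cdot|^2}-1$ and
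\[
\omega_i(y)=\omega(y_{i\bmod2}-a_i)\quad(1\le i\le b),\qquad\omega_0=\omega_{-1}=0 .
\]
Fix a smooth non-increasing function $\chi$, equal to $1$ on $(-\infty,-1/2]$ and to $0$ on $[-1/4,\infty)$. Let
\[
\psi(t)=t^2+320\,b\operatorname{dist}\big(t,[-5/4,1/4]\big)^2 .
\]
The \emph{background} and the \emph{stages} are the non-negative functions
\begin{align*}
B(y)&=10b+10+\omega(s+1),\\
V_i(y)&=10(b-i)+\omega_i(y)+\kappa\chi(s-i)\,\omega_{i-1}(y)+\psi(s-i),\qquad0\le i\le b.
\end{align*}
On $Y$, we have $\kappa\omega_i\le1$ and $B\le20b-1$. The gradients of $B$, $V_i$ and $\omega_i$ are bounded and Lipschitz continuous on $Y$, uniformly in $b$ and in the keys.

One of the functions $B,V_0,\dots,V_b$ is called \emph{competitive} at $y$ if its value exceeds their minimum by at most $1$. A competitive stage satisfies $V_i\le20b$, and hence
\begin{equation}\label{eq:comp}
\omega_i\le20b\qquad\text{and}\qquad-3/2<s-i<1/2 .
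\end{equation}
A vector $u$ is \emph{inward} at $y$ if $u_jy_j\le0$ for every scalar coordinate $j$ with $|y_j|>R/2$. Let $e_c$ be the unit vector of the clock. When $\omega_i\ge1$, let $e_i$ be the unit vector that moves the register $y_{i\bmod2}$ towards $a_i$. It is inward, and $\nabla\omega_i\cdot e_i\le-1/2$.

\begin{lem}\label{lm:valley}
At every $y\in Y$, one of the following holds.
\begin{enumerate}
\item[(a)] There is an inward vector $u$ with $|u|\le2$ such that $\nabla U\cdot u\le-b^{-14}$ for every competitive function $U$.
\item[(b)] For some $i<b$, no function other than $V_i$ and $V_{i+1}$ is competitive, $\omega_{i+1}\ge1$, $\nabla V_i\cdot e_{i+1}=0$, and $\nabla V_{i+1}\cdot e_{i+1}\le-1/2$.
\item[(c)] The only competitive function is $V_b$.
\end{enumerate}
\end{lem}

\begin{proof}
If $|s+1|\ge1/4$, moving the clock towards $s=-1$ decreases $B$ at a rate at least $1/(5r)$. Note also that $\kappa^2/(5r)\ge b^{-14}$.

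Suppose first that no stage is competitive. Then $|s+1|\ge1/4$, since otherwise $V_0\le10b+2<B$. Thus (a) holds.

Otherwise, let $i$ be the smallest index of a competitive stage, and let $t=s-i$. By \eqref{eq:comp}, only $B$, $V_i$ and $V_{i+1}$ can be competitive, and both $e_c$ and $-e_c$ are inward. If $i=b$, all mentions of $V_{i+1}$ and $e_{i+1}$ below are to be omitted.

\textbf{Case 1: $\omega_i\ge1$.} Then $i\ge1$ and $s>-1/2$. We have $\nabla V_i\cdot e_i\le-1/2$. Since $\chi(t-1)=1$, we also have $\nabla V_{i+1}\cdot e_i\le-\kappa/2$. Hence (a) holds with $u=e_i-\kappa^2e_c$.

\textbf{Case 2: $\omega_i<1$ and $t\ge-1/4$.} We have $V_i\le V_{i+1}+1$ and $\psi(t-1)\le2$, which forces $\omega_{i+1}\ge1$. Thus $\nabla V_{i+1}\cdot e_{i+1}\le-1/2$. Moreover $\nabla V_i\cdot e_{i+1}=0$, because $\chi(t)=0$. If $t\le1/4$, then $V_i\le10b+2$, so $B$ is not competitive and (b) or (c) holds. If $t>1/4$, then $\nabla V_i\cdot e_c\ge1/(2r)$, and (a) holds with $u=e_{i+1}-\kappa^2e_c$.

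\textbf{Case 3: $\omega_i<1$ and $t<-1/4$.} The direction $e_c$ decreases $V_i$ and $V_{i+1}$ at a rate at least $1/(2r)$. This gives (a) unless $B$ is competitive. Suppose that it is. Then $t<-5/4$, since otherwise $V_i\le10b+4$. In particular, $V_{i+1}$ is not competitive. If $i=0$, then $e_c$ also decreases $B$, and (a) holds. If $i\ge1$, then $s>-1/2$ and
\[
10b+9\le B-1\le V_{i-1}\le10b+\omega_{i-1}+2 .
\]
Hence $\omega_{i-1}\ge1$. Since $\chi(t)=1$, we get $\nabla V_i\cdot e_{i-1}\le-\kappa/2$, and (a) holds with $u=e_{i-1}-\kappa^2e_c$.
\end{proof}

\subsubsection*{Nested valleys}
Write $x\in\R^n$ as $(x^0,\dots,x^{D-1})$ with $x^p\in\R^{2D+3}$, and set $y^p=\Lambda^px^p$. Let $X_0$ be the box on which every $y^p$ belongs to $[-R,R]^{2D+3}$.

We consider words $I$ of length $|I|\le D$ in the letters $0,\dots,b-1$. Each word of length less than $D$ has its own keys $a^I_1,\dots,a^I_b$, and thus its own functions $\omega_i^I$ and $V_i^I$. All keys are independent and uniformly distributed in the ball of radius $r$. The \emph{hints} are
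\[
H_\emptyset=0,\qquad H_{Ii}(x)=b^{-15}\,\omega^I_{i+1}(y^{|I|}).
\]
For $x\in2X_0$, set $\Phi_I=H_I$ if $|I|=D$. For $|I|=p<D$, set
\begin{equation}\label{eq:rec}
\Phi_I=\min\Big\{B(y^p),\ \ \min_{0\le i<b}\big[V_i^I(y^p)+\Lambda^{-2}\Phi_{Ii}\big],\ \ V_b^I(y^p)+H_I\Big\}.
\end{equation}
Expanding the recursion expresses $\Phi=\Phi_\emptyset$ as the minimum of finitely many functions, which we call \emph{pieces}. A piece visits a sequence of words, starting from $\emptyset$. For each visited word $I$ of length $p<D$, it contains one term $\Lambda^{-2p}U(y^p)$, with $U\in\{B,V_0^I,\dots,V_b^I\}$. Unless it ends with a background, it also contains the term $\Lambda^{-2|I|}H_I$ for its last word $I$. Consequently, there is a number $\beta$, depending only on $D$, such that for every piece $P$,
\begin{equation}\label{eq:piece}
\nabla P\text{ is $\beta$-Lipschitz}\qquad\text{and}\qquad|\nabla_{x^p}P|\le\beta\Lambda^{-p}\qquad\text{on }2X_0.
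\end{equation}

A piece is \emph{active} at $x$ if it equals $\Phi$ there. The terms $\Lambda^{-2}\Phi_{Ii}$ and $H_I$ in \eqref{eq:rec} take values in $[0,1]$. An active piece therefore selects a competitive function at each word of length less than $D$ that it visits. We say that $x$ \emph{hits} the key $a_i^I$ if $\omega_i^I(y^{|I|})\le20b$. By \eqref{eq:comp}, if a piece active at $x$ contains $V_i^I$ with $i\ge1$, then $x$ hits $a_i^I$.

\begin{lem}[Common descent direction]\label{lm:direction}
Suppose that $x\in2X_0$ does not hit $a_b^\emptyset$. Then there is $u=(u^0,\dots,u^{D-1})$, with $|u^p|\le2$ and $u^p$ inward at $y^p$ for all $p$, such that $\nabla P(x)\cdot u\le-b^{-17-D/2}$ for every active piece $P$.
\end{lem}

\begin{proof}
We walk through the words, starting from $\emptyset$. At a word $I$ of length $p<D$, we apply Lemma \ref{lm:valley} at $y^p$, with the keys of $I$. In case (a), we take for $u^p$ the vector it provides, and stop. In case (b), we take $u^p=e_{i+1}$ and move to $Ii$. In case (c), or at a word of length $D$, we stop. The remaining blocks of $u$ are zero. Case (c) does not occur at $\emptyset$, by \eqref{eq:comp}.

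The derivative along $u$ of a term $\Lambda^{-2p}U(y^p)$ is $\Lambda^{-p}\nabla U\cdot u^p$. For each word $I$ of the walk with length $p\ge1$, the choice of $u^{p-1}$ gives
\begin{equation}\label{eq:hint}
\Lambda^{-2p}\,\nabla H_I\cdot u\le-\tfrac12b^{-15}\Lambda^{-p-1}.
\end{equation}
Let $P$ be active. As long as $P$ follows the walk, its terms have zero derivative along $u$, by (b). Let $I$ be the last word of the walk visited by $P$, and let $p=|I|$. There are three possibilities.
\begin{itemize}
\item Case (b) holds at $I$. Then $P$ selects $V^I_{i+1}$, which contributes at most $-\Lambda^{-p}/2$. The hint $H_I$, if present, has a non-positive contribution. All the remaining terms contribute at most $C_D\Lambda^{-p-1}$.
\item Case (a) holds at $I$. The selected function contributes at most $-b^{-14}\Lambda^{-p}$. Since $u^{p'}=0$ for $p'>p$, the only other contribution comes from a hint. It is non-positive for $H_I$, and at most $b^{-15}\Lambda^{-p}$ for any other hint.
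\item Case (c) holds at $I$, or $p=D$. Then $p\ge1$, the piece ends with $H_I$, and the only contribution is \eqref{eq:hint}.
\end{itemize}
In each case, the total is at most $-b^{-17-D/2}$ for large $b$.
\end{proof}

We now attach the key $a_{i+1}^I$ to the word $Ii$, so that each hint involves the key attached to its own word. We number the keys from $1$ to $N$ in post-order: a word comes after all its extensions, and $Ii$ comes before $I(i+1)$ and the extensions of the latter. Then $b^D\le N\le2b^D$, and the last key is $a_b^\emptyset$. Let $\Phi^{(k)}$ be the minimum of the pieces whose formulas involve only keys numbered at most $k$.

\begin{lem}[One key at a time]\label{lm:chain}
Let $k\ge1$. If $x$ hits no key numbered $k$ or more, then $\Phi=\Phi^{(k)}$ in a neighborhood of $x$.
\end{lem}

\begin{proof}
It suffices to show that an active piece $P$ involves only keys numbered at most $k$. The term $V_0^I$ involves no key. For $i\ge1$, the term $V_i^I$ involves $a_i^I$, which is hit, and possibly the earlier key $a^I_{i-1}$. Suppose now that $P$ contains a hint $H_I$ with $I\ne\emptyset$. If $|I|<D$, then $P$ contains $V_b^I$, and $a_b^I$ immediately precedes the key of $I$. If $|I|=D$ and $I=I'i0\cdots0$ with $i\ge1$, then $P$ contains $V_i^{I'}$, and $a_i^{I'}$ immediately precedes the key of $I$. In both cases the preceding key is hit, so the key of $I$ is numbered at most $k$. The remaining word $0\cdots0$ has the key numbered $1$.
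\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:finite}]
\textbf{Step 1: Smoothing.} By \eqref{eq:piece}, the function $\Phi-\frac\beta2|\cdot|^2$ is concave. Following \cite{LL86}, we define, for $q\in X_0$,
\[
\tilde\Phi(q)=\max_{x\in2X_0}\big\{\Phi(x)-\beta|x-q|^2\big\},
\]
and we define $\tilde\Phi^{(k)}$ from $\Phi^{(k)}$ in the same way. The maximized function is $\beta$-strongly concave. Hence the maximizer $x(q)$ is $2$-Lipschitz, and $\nabla\tilde\Phi(q)=2\beta(x(q)-q)$ is $6\beta$-Lipschitz. Compare $x=x(q)$ with the point obtained by replacing $x^p$ with $q^p$. By \eqref{eq:piece}, this gives $\beta|x^p-q^p|^2\le\beta\Lambda^{-p}|x^p-q^p|$, that is,
\begin{equation}\label{eq:prox}
|\Lambda^px^p-\Lambda^pq^p|\le1 .
\end{equation}
In particular, $x(q)$ is interior to $2X_0$. The optimality condition then says that $\nabla\tilde\Phi(q)$ is a convex combination of the gradients at $x(q)$ of the active pieces.

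\textbf{Step 2: Stationary points are close to the last key.} Say that $q$ is \emph{close} to $a_i^I$ if the register of index $i\bmod2$ of $\Lambda^{|I|}q^{|I|}$ is within distance $22b$ of $a_i^I$. By \eqref{eq:prox}, if $|q'-q|\le\Lambda^{-D}$ and $x(q')$ hits a key, then $q$ is close to that key.

Suppose that $q$ is not close to the last key, and let $u$ be given by Lemma \ref{lm:direction} at $x(q)$. If a coordinate of $q$ lies at an endpoint of its interval, the corresponding coordinate of $y^p$ has the same sign and a modulus at least $R-1$. As $u$ is inward, $q+\tau u\in X_0$ for small $\tau>0$. Moreover,
\[
\nabla\tilde\Phi(q)\cdot u\le-b^{-17-D/2}<-b^{-18-D/2}|u| .
\]
Thus $q$ is not $b^{-18-D/2}$-stationary for $\tilde\Phi$.

\textbf{Step 3: The last key is hard to find.} Suppose that $q$ is close to no key numbered $k$ or more, and let $q'\in X_0$ satisfy $|q'-q|\le\Lambda^{-D}$. By Lemma \ref{lm:chain}, $x(q')$ is a local maximizer in the problem defining $\tilde\Phi^{(k)}(q')$. By concavity it is a global one, so $\tilde\Phi(q')=\tilde\Phi^{(k)}(q')$.

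Consider an algorithm making at most $b^D-1$ local queries of radius at most $\Lambda^{-D}$. Fix its internal randomness and count its output as one more query. Run it a first time, answering the $k$-th query with $\tilde\Phi^{(k)}$. In this run, the $k$-th query depends only on the first $k-1$ keys. It is therefore close to a given key numbered $k$ or more with probability at most $(22b/r)^{D+1}$. The probability that this happens for some query and some key is at most
\[
N^2(22b^{-2})^{D+1}\le4\cdot22^{D+1}b^{-2}\le1/4 .
\]
Outside this event, all the answers agree with $\tilde\Phi$, so the run coincides with the true one, and its output is not close to the last key.

\textbf{Step 4: Scaling.} Let $X=b^{-5}X_0$ and $\Theta(q)=b^{-11}\tilde\Phi(b^5q)$. For large $b$, the box $X$ lies in the unit ball and $\nabla\Theta$ is $1$-Lipschitz. We have $\delta\le b^{-24-D/2}$. Hence a $\delta$-stationary point of $\Theta$ yields a $b^{-18-D/2}$-stationary point of $\tilde\Phi$, and $b^5\delta\le\Lambda^{-D}$. Finally, $\frac12\delta^{-2D/(D+48)}\le b^D-1$. The conclusion follows from Steps 2 and 3.
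\end{proof}

\subsection{Proof of the lower bounds for mean field games}\label{sub:embed}

We return to the games, with $m_0\equiv1$, $f=0$, and $\ell=|v|^2/2$ on $\{|v|\le M\}$. Given any integer $n\ge1$, choose $n$ distinct frequencies $\xi\in\{1,\dots,\lceil n^{1/d}\rceil\}^d$, and let $\varphi_\xi(x)=\sqrt2\cos(2\pi\xi\cdot x)$. For small $h$, these functions are orthonormal. We set
\[
z(\mu)=(\langle\varphi_\xi,\mu\rangle)_\xi\in\R^n,\qquad
W(q)=\min_{(m,w)\in\mathcal{A}}\big\{\mathcal{L}(m,w)+q\cdot z(m(T))\big\}.
\]
The minimizer $(m^q,w^q)$ is the best response to the terminal cost $\sum_\xi q_\xi\varphi_\xi$, and it is continuous in $q$ by Lemma \ref{lm:growth}. Thus $W$ is concave and of class $C^1$, with $\nabla W(q)=z(m^q(T))$.

\begin{lem}[Strong concavity]\label{lm:concave}
There is $c_0>0$, independent of $n$, with the following property. For every $n$, there exist $\varrho_n>0$ and $h_n>0$ such that $W$ is $2c_0$-strongly concave on $\{|q|\le\varrho_n\}$ whenever $h\le h_n$.
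\end{lem}

\begin{proof}
\textbf{Step 1.} The map $u(t+1)\mapsto u(t)$ in \eqref{eq:hjb} is a minimum of Markov operators plus constants, so it is non-expansive for $\|\cdot\|_\infty$. Here it also commutes with translations. It therefore does not increase the sup-norm of the difference quotients of $u$. Hence $|\bar v|\le|\nabla_hKu|\le C_n|q|$. Since $m^q\le C_0$ and $m^q=1+\mathcal{S}w^q$, estimate \eqref{eq:Sinf} gives
\[
\|w^q\|_\infty+\|m^q-1\|_\infty\le C_n|q| .
\]

\textbf{Step 2.} Given $p\in\R^n$, let $\eta(t)=\sum_\xi p_\xi A_\xi^{T-1-t}K_\xi\nabla_h\varphi_\xi$. Then $\|\eta\|_\infty+\|\mathcal{S}\eta\|_\infty\le C_n|p|$. Summation by parts and orthogonality give
\[
p\cdot z(\mathcal{S}\eta(T))=\|\eta\|^2=\sum_\xi p_\xi^2\,K_\xi^2\|\nabla_h\varphi_\xi\|_2^2\,\Delta t\sum_{j<T}A_\xi^{2j}.
\]
As $h\to0$ under \eqref{eq:cfl}, the coefficient of $p_\xi^2$ tends to $(1-e^{-8\pi^2\sigma|\xi|^2})/(2\sigma)$. Hence $\|\eta\|^2\ge c|p|^2$ for $h\le h_n$.

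\textbf{Step 3.} Let $|q|\le\varrho_n$ and $|p|\le2\varrho_n$. If $\varrho_n$ is small, the pairs $(m^q-\tau\mathcal{S}\eta,w^q-\tau\eta)$, for $|\tau|\le1$, take their values in $\{m\ge1/2,\ |w|\le M/2\}$. They thus belong to $\mathcal{A}$. On this set of values, the Hessian of $|w|^2/(2m)$ is bounded by $C$. By optimality, the cost defining $W(q)$ has zero derivative at $\tau=0$ along this family. Using \eqref{eq:S2}, we obtain
\[
W(q+p)\le W(q)+p\cdot\nabla W(q)-\tau\|\eta\|^2+C\tau^2\|\eta\|^2 .
\]
For a small $\tau>0$ independent of $n$, the sum of the last two terms is at most $-c_0|p|^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
\textbf{Step 1: The games.} Let $h\le h_n$ and $\varrho=\varrho_n$. Let $X$ be a box in the unit ball of $\R^n$, and let $\Theta\colon X\to\R$ have a $1$-Lipschitz gradient. Set $\Theta_\varrho(q)=c_0\varrho^2\Theta(q/\varrho)$. In the manner of Toland's duality \cite{Tol}, define
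\begin{equation}\label{eq:Psi}
\Psi(z)=\min_{q\in\varrho X}\big\{q\cdot z-W(q)+\Theta_\varrho(q)\big\},\qquad G(\mu)=\Psi(z(\mu)).
\end{equation}
By Lemma \ref{lm:concave}, the minimized function is $c_0$-strongly convex. Thus $\Psi$ is concave and differentiable, and its gradient is the minimizer $q(z)$, which is $1/c_0$-Lipschitz. The terminal coupling is $g(\mu)=\sum_\xi q_\xi(z(\mu))\varphi_\xi$. Since $|z(\mu)|\le Cn^{1/d}\|\mu\|_{-1}$ for every grid function $\mu$, Assumptions \ref{ass:lip} and \ref{ass:pot} hold as soon as $n\le cL^d$.

\textbf{Step 2: Equilibria give stationary points.} Let $(m,w)$ be an $\eps$-equilibrium, $z=z(m(T))$, and $q=q(z)$. The best response to $\ff(m)$ is $(m^q,w^q)$, so \eqref{eq:growth} yields $|z-\nabla W(q)|\le\sqrt{C_0\eps}$. The optimality condition in \eqref{eq:Psi} reads
\[
\big(z-\nabla W(q)+\nabla\Theta_\varrho(q)\big)\cdot(q'-q)\ge0\qquad\text{for all }q'\in\varrho X .
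\]
Therefore $q/\varrho$ is $\delta$-stationary for $\Theta$, with $\delta=\sqrt{C_0\eps}/(c_0\varrho)$.

\textbf{Step 3: Simulation of the queries.} The function $W$ does not depend on $\Theta$. Given $z$, the map
\[
q'\mapsto\operatorname*{argmin}_{q\in\varrho X}\big\{q\cdot z-W(q)+q\cdot\nabla\Theta_\varrho(q')\big\}
\]
is $1/2$-Lipschitz, and its fixed point is $q(z)$. Evaluating it takes one local query to $\Theta$. After $\lceil\log_2(2/\delta)\rceil$ iterations, we know $q(z)$ within distance $\varrho\delta$. One more local query reveals $\Theta_\varrho$ on a set containing $q(z)$, and minimizing over this set gives $q(z)$ and $\Psi(z)$ exactly. Hence an algorithm that finds an $\eps$-equilibrium with $k$ queries yields a $\delta$-stationary point with at most $(k+1)(\log_2(1/\delta)+3)$ local queries.

Let $D$ be the largest integer with $n=D(2D+3)\le cL^d$, and take $X$ and $\Theta$ from Proposition \ref{prop:finite}. For small $\eps$, we obtain
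\[
(N_{\rm eq}(\eps)+1)\big(\log_2(1/\delta)+3\big)\ge\tfrac12\delta^{-2D/(D+48)}.
\]
It follows that $N_{\rm eq}(\eps)\ge\eps^{-1+48/D}$ for $\eps\le\eps_L$. As $D$ is of order $L^{d/2}$, this is the first bound.

\textbf{Step 4: Global minimization.} Now let $n=\lfloor cL^d\rfloor$, and let $X$ be a fixed cube in the unit ball. For small $\delta$, it contains $N\ge c_L\delta^{-n}$ disjoint balls of radius $\delta$. Choose one uniformly at random, with center $q_*$, and let
\[
\Theta(q)=-\frac{\delta^2}8\Big(1-\frac{|q-q_*|^2}{\delta^2}\Big)_+^2,\qquad\text{where }c_0\varrho^2\delta^2=16\eps .
\]
Its gradient is $1$-Lipschitz. By the definitions of $W$ and $\Psi$, we have $J^*=\min\Theta_\varrho=-2\eps$.

Let $q^0(z)$ and $\Psi^0(z)$ be the minimizer and the value in \eqref{eq:Psi} for $\Theta=0$. If $q^0(z)/\varrho$ is outside the chosen ball, then $q^0(z)$ still satisfies the optimality condition, so that $q(z)=q^0(z)$ and $\Psi(z)=\Psi^0(z)$. Run an algorithm with $k$ queries on the game with $\Theta=0$. Its queries and its output define $k+1$ points $q^0(z)/\varrho$. With probability at least $1-(k+1)/N$, none of them lies in the chosen ball. In that event the true run is identical, and its output satisfies $J=\mathcal{L}+\Psi^0(z)\ge0>J^*+\eps$. Hence $N_{\rm opt}(\eps)+1\ge N/2\ge c_L\eps^{-n/2}$, which gives the second bound.
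\end{proof}

\section{Conclusion}

Mesh-independence survives the loss of convexity, both for equilibria and for global minimizers, but linear convergence does not. For equilibria, the optimal exponent of $1/\eps$ is below $1$ for every Lipschitz constant $L$ and tends to $1$ as $L$ grows. The GFW algorithm thus has the best exponent among those that do not depend on $L$. For global minimization, the optimal exponent is finite and grows polynomially in $L$.

These are worst-case and asymptotic statements. Algorithm \ref{alg:net} is practical only when few modes are unstable, and the thresholds in Theorem \ref{thm:lower} are very small. Two questions remain open. First, the powers of $L$ on the two sides of \eqref{eq:summary} do not match. Second, our hard games use a terminal coupling, which the model of \cite{LiP} does not include. The upper bounds cover that model, but we have not proved the lower bounds for games with a running coupling alone.

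\end{document}
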